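\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\matt}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\done}{\ \rule{.1in}{.1in}\par\smallskip}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{column}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf Reduced-Order Distributed Spectrum Assignment\\ for Linear Multi-Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed observer-based control is considered for a jointly observable, $n$-dimensional, $m$-channel linear system with a fixed, strongly connected neighbor graph. For $n\geq 2$ and arbitrary state feedback matrices, it is shown that the error spectrum can be freely assigned with real gains when agent $i$'s estimator has any chosen dimension between $\max\{2,n-\rank C_i\}$ and $n$, where $C_i$ is the agent's output matrix. In particular, the $(m-1)$-dimensional channel controller of Wang, Fullmer, Liu and Morse can be removed. For $n=1$ and nonzero $C_i$, the least channel controller dimension which suffices for all such systems and graphs is shown to be $m-3$ for even $m\geq4$, and $m-2$ otherwise. The proofs use topological degree, and the design is centralized.
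\end{abstract}

\section{Introduction}

Any state feedback law for an observable, $n$-dimensional system $\dot x=Ax+Bu$, $y=Cx$ can be implemented with an observer whose spectrum is chosen at will. An observer of dimension $n$ will do, and so will one of dimension $n-\rank C$ \cite{luen}. Wang, Fullmer, Liu and Morse \cite{source} proved a distributed version of this fact for a system shared by $m$ agents on a strongly connected network. Each of their agents runs an $n$-dimensional estimator, and one agent runs in addition a ``channel controller'' of dimension $m-1$. That agent's controller therefore grows with the network, however small the process is.

The purpose of this paper is to show that, under the same assumptions, the additional states are unnecessary whenever $n\geq2$. Moreover, agent $i$'s estimator can be reduced to dimension $\max\{2,n-\rank C_i\}$ without losing free assignability. If $\rank C_i\leq n-2$ for all $i$, the total dimension thus drops from
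\[
mn+m-1\qquad\text{to}\qquad mn-\sum_{i=1}^m\rank C_i .
\]
The case $n=1$ is an exception, and for it the worst-case dimension of the channel controller is determined exactly.

\section{The Problem}

The process to be controlled is the real system
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix,\quad i\in\mathbf m
\end{equation}
where $x\in\R^n$, $m\geq2$ and $\mathbf m=\{1,\ldots,m\}$. Agent $i$ senses $y_i$, applies $u_i$, and receives the state estimates of the agents in its neighbor set $\Nb_i$, which contains $i$. The neighbor graph $\mathbb N$ has an arc from $j$ to $i$ when $j\in\Nb_i$. Two assumptions are in force throughout: $\mathbb N$ is fixed and strongly connected, and \eqref{plant} is {\em jointly observable}, meaning that $(\col\{C_1,\ldots,C_m\},A)$ is an observable pair. Unless otherwise stated, individual $B_i$ and $C_i$ may be zero.

Matrices $F_i$ are given, and agent $i$ applies $u_i=F_ix_i$, where $x_i$ is its estimate of $x$. With $e_i=x_i-x$ and $A_F=A+\sum_jB_jF_j$,
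\begin{equation}\label{closed}
\dot x=A_Fx+\sum_{j=1}^mB_jF_je_j .
\end{equation}
The problem is to find estimators of low dimension whose errors satisfy an unforced linear system with a prescribed spectrum. Spectra are counted with multiplicity, and a set of complex numbers is {\em symmetric} if it is invariant under conjugation. Joint controllability is needed only if the spectrum of $A_F$ is to be assigned as well.

\subsection{Earlier Work}

The estimator of \cite{source} is
\begin{align}
\dot x_i&=A_Fx_i+K_i(C_ix_i-y_i)\nonumber\\
&\quad+\sum_{j\in\Nb_i}H_{ij}(x_i-x_j)+\delta_{iq}\bar Cz\label{old1}\\
\dot z&=\bar Az+\bar K(C_qx_q-y_q)+\sum_{j\in\Nb_q}\bar H_j(x_q-x_j)\label{old2}
\end{align}
where $q\in\mathbf m$, $\delta_{iq}$ is the Kronecker delta, and $z\in\R^\ell$ is the state of the channel controller. Theorem 1 of \cite{source} asserts that for any $F_i$ and $q$ the error spectrum is freely assignable when $\ell=m-1$. The full-length version \cite{full} retains this dimension, which comes from making the error system controllable and observable through one channel \cite{cm} and then attaching a compensator \cite{bp}. Augmented states were used earlier for input-free systems in \cite{pm,wm}.

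Lower dimensions are known for less demanding problems. For input-free systems, Mitra and Sundaram \cite{ms} avoid augmentation, and Han et al.\ \cite{han} attain any prescribed decay rate in continuous time with total dimension $mn-\sum_i\rank C_i$. Neither treats the terms $B_jF_je_j$, which couple the errors of agents that are not neighbors. In closed loop, Kim, Lee and Shim \cite{kls} stabilize \eqref{plant} over undirected graphs with $n$ states per agent and a large coupling gain. Cao and Yin \cite{cy} use nonlinear adaptive observers under a strong detectability condition, and Zhao et al.\ \cite{zhao} obtain stability under a Hurwitz condition on a reduced system. These three designs have the advantage that an agent need not know the others' feedback matrices, but they do not assign the spectrum. We know of no earlier result which assigns it for arbitrary $F_i$ with at most $n$ states per agent.

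\section{Distributed Observer}\label{obs}

Fix any weights $a_{ij}>0$, $j\in\Nb_i$, and any subspaces
\[
\ker C_i\subset\E_i\subset\R^n,\qquad d_i=\dim\E_i .
\]
Call real matrices $K_i,H_i,R_i$ {\em admissible} if the images of $K_i$ and $H_i$ lie in $\E_i$ and $I-R_iC_i$ is a projection onto $\E_i$. Agent $i$'s estimator has state $\xi_i\in\E_i$ and is given by
\begin{align}
x_i&=\xi_i+R_iy_i\label{new1}\\
\dot\xi_i&=(I-R_iC_i)A_Fx_i+K_i(C_ix_i-y_i)\nonumber\\
&\quad+H_i\sum_{j\in\Nb_i}a_{ij}(x_i-x_j).\label{new2}
\end{align}
This combines the term $A_Fx_i$ of \cite{source} with Luenberger's order reduction \cite{luen}. If $\E_i=\R^n$, then $R_iC_i=0$, so $x_i=\xi_i$ and \eqref{new2} is just \eqref{old1} with $H_{ij}=a_{ij}H_i$ and no channel controller.

The error $e_i=\xi_i-(I-R_iC_i)x$ lies in $\E_i$. By \eqref{closed},
\begin{align}
\dot e_i&=(I-R_iC_i)(\tilde Ae)_i+K_iC_ie_i\nonumber\\
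&\quad+H_i\sum_{j\in\Nb_i}a_{ij}(e_i-e_j),\qquad i\in\mathbf m\label{err}
\end{align}
where $e=\col\{e_1,\ldots,e_m\}$ and
\[
(\tilde Ae)_i=A_Fe_i-\sum_{j=1}^mB_jF_je_j .
\]
This is an unforced system on $\X=\E_1\times\cdots\times\E_m$. The closed-loop spectrum consists of its spectrum and that of $A_F$.

\section{Distributed-Observer Based Control}

Identify real polynomials of degree less than $d$ with vectors in $\R^d$. Let $\Omega\subset\R^d$ be bounded and open, and let $\nu_\theta$ be a real monic polynomial of degree $d$ which depends continuously on $\theta\in\bar\Omega$. This family is said to {\em cover} a monic polynomial $\tau$ of degree $d$ if $\theta\mapsto\nu_\theta-\tau$ has no zero on $\partial\Omega$ and has nonzero Brouwer degree at $0$. In that case $\nu_\theta=\tau$ for some $\theta$. The only other facts about degree which will be used are standard \cite{deim}: homotopy invariance, stability under uniformly small perturbations, excision, and the formulas for regular values, changes of coordinates and Cartesian products.

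\begin{proposition}\label{prop}
Suppose $d_i\geq2$ for all $i$. For any $F_i$ and any real monic polynomial $\tau$ of degree $\sum_id_i$, there is a continuous family of admissible matrices for which the characteristic polynomials of \eqref{err} cover $\tau$.
\end{proposition}

The main result is an immediate consequence.

\begin{theorem}\label{main}
Let \eqref{plant} be jointly observable with $n\geq2$, and let $\mathbb N$ be strongly connected. Fix any matrices $F_i$, any positive weights $a_{ij}$, and any subspaces $\E_i\supset\ker C_i$ of dimensions $d_i\geq2$. For every symmetric set $\Lambda$ of $\sum_id_i$ complex numbers, there are admissible $K_i,H_i,R_i$ for which the spectrum of \eqref{err} is $\Lambda$. In particular, the error spectrum is freely assignable
\begin{enumerate}
\item with the estimator \eqref{old1} and no channel controller;
\item with estimators \eqref{new1}, \eqref{new2} of dimensions $\max\{2,n-\rank C_i\}$.
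\end{enumerate}
\end{theorem}

For $n\geq2$ this contains Theorem 1 of \cite{source}. Indeed, one of $mn$ and $m-1$ is even, so a symmetric set of $mn+m-1$ numbers splits into symmetric sets of these two sizes, and the second can be given to a decoupled $z$.

The hypothesis $d_i\geq2$ cannot be dropped. Suppose all $d_i=1$, all $F_i=0$, and $\mathbb N$ is a directed cycle with $m\geq3$. The trace of the square of the matrix of \eqref{err} is then the sum of the squares of its diagonal entries. Hence $\sum_{\lambda\in\Lambda}\lambda^2\geq0$ for every assignable $\Lambda$.

The proof of Proposition \ref{prop} uses a large consensus gain whose leading part is close to nilpotent. Adjusting this part controls the high-order coefficients of the characteristic polynomial. It also amplifies the effect of bounded gains enough for them to control the remaining coefficients. Several ideas are borrowed. Degree arguments for complex inverse eigenvalue problems, and the role of excluding nilpotent solutions, go back to Friedland and Alexander \cite{fried,alex}. Perturbing a nilpotent matrix and rescaling is the method of \cite{drew}, and is akin to linearization at a dependent compensator \cite{xwang,rsw}. Different agents are put in charge of different coordinates in \cite{ms}, and positivity of a compressed Laplacian is used in \cite{han}.

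\subsection{Two Covering Lemmas}

In what follows a prime on a matrix denotes transpose, and $\chi\bmod\alpha$ is the remainder of $\chi$ on division by $\alpha$.

\begin{lemma}\label{scales}
Let $\nu_\theta$, $\theta\in\bar\Omega$, cover $s^d$. Let $\alpha$ be monic of degree $p\geq1$, let $\mathcal B$ be the open unit ball in $\R^p$, and let $\Gamma$ be a linear isomorphism from $\R^p$ onto the polynomials of degree less than $p$. For all large $g$, let $\chi_g$ be monic of degree $d+p$ and continuous in $(\theta,\gamma)\in\bar\Omega\times\bar{\mathcal B}$. Suppose that for some $\kappa>0$,
\begin{align}
g^{-d-p}\chi_g(gs)&\to s^p\nu_\theta(s)\label{fast}\\
g^{-\kappa}(\chi_g\bmod\alpha)&\to\Gamma\gamma\label{slow}
\end{align}
as $g\to\infty$, coefficientwise and uniformly in $(\theta,\gamma)$. Then for each real monic $\tau$ of degree $d+p$, the family $\chi_g$ covers $\tau$ for all sufficiently large $g$.
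\end{lemma}

\pf{Lemma \ref{scales}} For $\pi=\sum_{j<d+p}\pi_js^j$, set
\[
\Psi_g\pi=\Big(\sum_{j=p}^{d+p-1}g^{j-d-p}\pi_js^{j-p},\ g^{-\kappa}(\pi\bmod\alpha)\Big).
\]
The linear map $\Psi_g$ is injective, hence an isomorphism onto $\R^d\times\R^p$. By \eqref{fast} and \eqref{slow}, $\Psi_g(\chi_g-\tau)$ converges uniformly to $(\nu_\theta-s^d,\Gamma\gamma)$. This product map has no zero on the boundary of $\Omega\times\mathcal B$ and has nonzero degree. For large $g$ the same is therefore true of $\Psi_g(\chi_g-\tau)$, and so of $\chi_g-\tau$.\done

\begin{lemma}\label{nil}
Partition $\R^k$ into $m\geq2$ blocks of positive sizes $k_i$, at most two of which equal $1$. Let $\zeta\in\R^k$ be the vector each of whose blocks is a first unit vector. Suppose $S\in\R^{k\times k}$ satisfies
\begin{equation}\label{acc}
S\zeta=0,\quad\zeta'S=0,\quad u'Su>0\ \text{ for }u\notin\R\zeta .
\end{equation}
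Then there is a continuous family of invertible, real, block diagonal matrices $D(\theta)$, $\theta\in\bar\Omega\subset\R^{k-1}$, such that $\nu_\theta=\det(sI-D(\theta)S)/s$ covers $s^{k-1}$.
\end{lemma}

\pf{Lemma \ref{nil}} Order the blocks so that $k_1$ is smallest. At most one of $k_2,\ldots,k_m$ then equals $1$. Write $\check S$ for $S$ with its first row and column deleted. By \eqref{acc}, $u'\check Su>0$ for $u\neq0$, so all principal minors of $\check S$ are nonzero.

{\em Step 1: $k_1=1$ and all $k_i\leq2$.} Let $D(t,\theta)$ have first block $t$. Let each other block be either a free scalar or a matrix
\[
\matt{\theta_1&\theta_2\\|\theta_2|&\theta_1}
\]
with its own two parameters, so that $\theta\in\R^{k-1}$. Such a block is normal. If it is singular, its image is zero or is spanned by $(1,\pm1)'$. Its characteristic polynomial $(s-\theta_1)^2-\theta_2|\theta_2|$ defines a homeomorphism from $\R^2$ onto the monic quadratics.

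We claim that {\em if $D=D(t,\theta)\neq0$ and $DS$ is nilpotent, then $D$ is invertible.} Since $\im D$ is nonzero and $DS$-invariant, it contains some $u\neq0$ with $DSu=0$. Normality gives $\ker D=(\im D)^\perp$, so $u'Su=0$. Thus $\zeta\in\im D$, which is impossible if any block is singular. This proves the claim.

The set of $(t,\theta)$ with $0\leq t\leq1$ for which $DS$ is nilpotent is bounded. Otherwise, dividing by $\|\theta\|$ and passing to a limit would give a nonzero $D(0,\theta)$ contradicting the claim. Hence on a large ball the degree of
\[
\theta\mapsto\det(sI-D(t,\theta)S)/s-s^{k-1}
\]
is the same at $t=1$ as at $t=0$. At $t=0$ the first term is $\det(sI-\check D\check S)$, where $\check D$ consists of the last $m-1$ blocks. Deform $\check S$ linearly to $I$. Its quadratic form stays positive, so by the argument used for the claim, nilpotency occurs only at $\theta=0$. The degree is again unchanged.

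Up to sign, the degree is therefore that of the map which multiplies $j$ monic quadratics, for some $j\geq0$, and at most one monic linear factor. This map is proper, because a bounded product has bounded roots. Its degree can thus be computed at any value. Choose one with $j$ distinct irreducible quadratic factors. It has $j!$ preimages, all regular because the factors are coprime. Their Jacobians have the same sign, since interchanging two pairs of coordinates preserves orientation. The degree is $\pm j!\neq0$.

For $t=1$, the set of $\theta$ making $DS$ nilpotent is compact, and $D$ is invertible on it. Let $\Omega$ be a bounded open neighborhood of this set on whose closure $D$ is invertible. Excision completes Step 1.

{\em Step 2: enlarging a block.} Every principal submatrix of $S$ which retains the first coordinate of each block inherits \eqref{acc}. The general case is therefore reached from Step 1 by restoring one coordinate at a time. So let $S$ have size $k+1\geq3$, list the restored coordinate last, and let $D_1(\theta)$ and $\nu_\theta$ be the families already found for the leading $k\times k$ submatrix. Let $u\in\R^k$ be the unit vector of the first coordinate of the block being enlarged. For $|\gamma|\leq1$, put $T_1=D_1^{-1}$, $\rho=\gamma\det T_1$ and
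\[
T=\matt{\epsilon^3T_1&\epsilon^2u\\ \epsilon^2\rho u'&1}.
\]
Then $\det T=\epsilon^{3k}\det(T_1-\epsilon\rho uu')$. For small $\epsilon>0$, the inverse $D=T^{-1}$ exists and has the required block structure. Moreover $\epsilon^3D\to\diag\{D_1,0\}$ uniformly as $\epsilon\to0$. Thus $\chi_g=\det(sI-DS)/s$ satisfies \eqref{fast} with $g=\epsilon^{-3}$, $d=k-1$ and $p=1$.

Let $b$ be the last unit vector of $\R^k$ and let $Q(s)=sbb'-\check S$. Since the principal minors of $\check S$ are nonzero, $\det Q(s)=c(s-\lambda)$ with real $c,\lambda\neq0$. Here $c=b'(\adj Q(\lambda))b$. Apply to $\lambda T-S$ the congruence, of determinant one, which replaces the first unit vector by $\zeta$. By \eqref{acc}, the result is
\[
\matt{O(\epsilon^3)&\epsilon^2\lambda b'+O(\epsilon^3)\\
\epsilon^2\lambda\rho b+O(\epsilon^3)&Q(\lambda)+O(\epsilon^2)}.
\]
The lower right block has determinant $O(\epsilon^2)$. Expansion along the first row and column gives
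\[
\det(\lambda T-S)=-\epsilon^4c\lambda^2\rho+O(\epsilon^5).
\]
Since $\chi_g(\lambda)=\det(\lambda T-S)/(\lambda\det T)$, it follows that $\epsilon^{3k-4}\chi_g(\lambda)\to-c\lambda\gamma$ uniformly. This is \eqref{slow} with $\alpha=s-\lambda$ and $\kappa=k-4/3>0$. By Lemma \ref{scales}, $\chi_g$ covers $s^k$ for small $\epsilon$.\done

\subsection{Splitting the Error System}

Assume for the rest of this section that all $d_i\geq2$. Let $L$ be the Laplacian defined by $(Lu)_i=\sum_{j\in\Nb_i}a_{ij}(u_i-u_j)$. By strong connectivity, $L$ has a positive left null vector. Positive scalings of its rows can be absorbed in the $H_i$, so it may be assumed that $\one'L=0$ as well as $L\one=0$, where $\one$ is the vector of ones. With $\tilde L=L\otimes I_n$,
\begin{equation}\label{form}
e'\tilde Le=\tfrac12\sum_{i}\sum_{j\in\Nb_i}a_{ij}\|e_i-e_j\|^2 .
\end{equation}
This is positive unless all the $e_i$ are equal.

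Let $\Pi_i$ be the orthogonal projection onto $\E_i$. If $\im J_i\subset\E_i$, then $\Pi_i+J_i(I-\Pi_i)$ is a projection onto $\E_i$. It is the identity on $\ker C_i$, so it equals $I-R_iC_i$ for some $R_i$. With $G_i=\matt{K_i&J_i}$, the system \eqref{err} becomes $\dot e=Me$, where
\begin{align}
(Me)_i&=\Pi_i(\tilde Ae)_i+G_iY_ie+H_i(\tilde Le)_i\label{M}\\
Y_ie&=\col\{C_ie_i,\ (I-\Pi_i)(\tilde Ae)_i\}.\nonumber
\end{align}
The only constraint on $G_i$ and $H_i$ is that their images lie in $\E_i$.

Let $\E=\bigcap_i\E_i$, let $r=\dim\E$, and let $\Pi$ be the orthogonal projection onto $\E$. The case $r=0$ is allowed, with empty sums equal to $0$ and empty determinants equal to $1$. For $x\in\E$, write $\iota x=\one\otimes x$. Since $\tilde A\iota x=\one\otimes Ax$, the maps $\hat C_i=Y_i\iota$ are given by
\[
\hat C_ix=\col\{C_ix,\ (I-\Pi_i)Ax\}.
\]
Put $\hat C=\col\{\hat C_1,\ldots,\hat C_m\}$ and $\hat A=\Pi A|_\E$. Note that
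\begin{equation}\label{ker}
\hat Cx=0\ \Longrightarrow\ Ax\in\E\ \text{ and }\ M\iota x=\iota Ax .
\end{equation}

\begin{lemma}\label{hey}
There are a basis $h_1,\ldots,h_r$ of $\E$, labels $q_1,\ldots,q_r\in\mathbf m$ with $q_1\neq q_2$ if $r\geq2$, functionals $c_l$ in the row space of $\hat C_{q_l}$, and a functional $c$ in the row space of $\hat C$, such that $(c,Z)$ is observable, where $Z=\hat A+\sum_lh_lc_l$.
\end{lemma}

\pf{Lemma \ref{hey}} Assume $r\geq1$. By \eqref{ker}, a complex eigenvector of $\hat A$ in $\ker\hat C$ would be an eigenvector of $A$ annihilated by every $C_i$. Hence $(\hat C,\hat A)$ is observable. Select rows $c,c_2,\ldots,c_p$ of $\hat C$ which form a basis of its row space. Then $p\leq r$. For $2\leq l\leq p$, choose $q_l$ so that $c_l$ is a row of $\hat C_{q_l}$.

Heymann's lemma \cite{heymann}, in dual form, says that an observable pair can be made observable through any one nonzero output row by output injection. Injection of that row itself has no effect on observability through it. Thus $(c,\hat A+\sum_{l=2}^ph_lc_l)$ is observable for some $h_2,\ldots,h_p\in\E$. Perturb these vectors slightly to make them independent, and complete them to a basis. For $l=1$ and $l>p$, set $c_l=0$. The corresponding labels are unconstrained, so $q_1\neq q_2$ can be arranged.\done

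Define row vectors $\phi_l$ by $\Pi=\sum_lh_l\phi_l$. Then $\phi_lh_j=\delta_{lj}$ and $\phi_l\Pi_i=\phi_l$. Let $P:\X\to\E$ be the map
\[
Pe=\sum_{l=1}^rh_l\phi_le_{q_l}.
\]
If $b_i$ is the $i$th unit vector of $\R^m$, then
\begin{equation}\label{P}
P\iota=I,\qquad P(b_{q_l}\otimes h_l)=h_l .
\end{equation}
Hence $\X=\U\oplus\iota\E$, where $\U=\ker P=\U_1\times\cdots\times\U_m$ and
\[
\U_i=\{x\in\E_i:\ \phi_lx=0\text{ whenever }q_l=i\}.
\]

Let $t_i$ be the number of $l$ with $q_l=i$. Then $k_i=\dim\U_i=d_i-t_i$. These dimensions are positive and at most two of them equal $1$. For $r\leq1$ this follows from $d_i\geq2$. For $r\geq2$ one has $t_i\leq r-1\leq d_i-1$, so $k_i\geq1$, and $k_i=1$ forces $t_i=r-1$. That cannot happen three times, because $3(r-1)>r$. Let $k=\sum_ik_i$, and let $\zeta$ be as in Lemma \ref{nil}.

\begin{lemma}\label{comp}
There are block diagonal matrices $U$ and $V$ with $n\times k_i$ blocks $U_i$ and $V_i$, the columns of $U_i$ being a basis of $\U_i$, such that $S=V'\tilde LU$ satisfies \eqref{acc}. Moreover $v=U\zeta$ satisfies $\tilde Lv\neq0$, and $(\tilde Lv)_{q_l}\neq0$ for each $l$.
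\end{lemma}

\pf{Lemma \ref{comp}} Choose $f\in\R^n$ which is orthogonal to none of the $\U_i$ and to none of the $h_l$. Let $W_i$ be a possibly empty basis matrix of $\U_i\cap f^\perp$, and let $W=\diag\{W_i\}$. A vector in $\X$ with equal blocks lies in $\iota\E$, so \eqref{form} is positive definite on $\U$. Hence $W'\tilde LW$ has a positive quadratic form and is invertible.

Take $v\in\U$ with $f'v_i=1$ for all $i$. After subtracting $W(W'\tilde LW)^{-1}W'\tilde Lv$ from $v$, one also has $W'\tilde Lv=0$. Set $U_i=\matt{v_i&W_i}$ and $V_i=\matt{\kappa f&W_i}$ with $\kappa>0$. Then $v=U\zeta$. If the first coordinates of the blocks are listed first,
\[
S=\matt{\kappa L&0\\X&W'\tilde LW},\qquad X\one=W'\tilde Lv=0
\]
where $X$ does not depend on $\kappa$. Thus $S\zeta=0$ and $\zeta'S=0$, so $u'Su$ is unchanged when a multiple of $\zeta$ is added to $u$. The quadratic form of $L$ is positive on $\one^\perp$, so that of $S$ is positive on $\zeta^\perp$ for large $\kappa$. This gives \eqref{acc}.

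Since $0\neq v\in\U$, one has $v'\tilde Lv>0$. Fix $l$ and put $h=h_l/(f'h_l)$. For $i\neq q_l$, the vector $h$ lies in $\U_i$. So $v_i-h\in\im W_i$, which is orthogonal to $(\tilde Lv)_i$. Because the blocks of $\tilde Lv$ sum to zero,
\[
0<v'\tilde Lv=\sum_i(v_i-h)'(\tilde Lv)_i=(v_{q_l}-h)'(\tilde Lv)_{q_l}.
\]
Therefore $(\tilde Lv)_{q_l}\neq0$.\done

\pf{Proposition \ref{prop}} Apply Lemma \ref{nil} to the matrix $S$ of Lemma \ref{comp} to obtain $D=D(\theta)$ and $\nu_\theta$. The matrix $DS$ has rank $k-1$, right null vector $\zeta$, and left null vector $\zeta'D^{-1}$. Hence
\[
\adj(-DS)=\zeta\omega
\]
where the row $\omega$ is continuous in $\theta$ and is a nonzero multiple of $\zeta'D^{-1}$. In particular each block $\omega_i$ is nonzero. Define a functional $\psi$ on $\X$ by $\psi U=\omega$ and $\psi\iota=0$. The vectors $p_i=U_i\omega_i'/\|\omega_i\|^2\in\U_i$ satisfy
\begin{equation}\label{pi}
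\psi(b_i\otimes p_i)=1,\qquad P(b_i\otimes p_i)=0 .
\end{equation}

The next task is to choose $G_i$ and $H_i$, continuous in $\theta$ and $\gamma=(\gamma_0,\ldots,\gamma_r)$, so that the map $M$ in \eqref{M} satisfies
\begin{gather}
PM\iota=Z,\qquad\psi M\iota=c\label{want1}\\
\psi Mv=\gamma_0,\qquad PMv=\sum_{l=1}^r\gamma_lh_l .\label{want2}
\end{gather}
Begin with $H_i=0$ and with constant $G_i$, having images in $\E$, such that $G_i\hat C_i=\sum_{l:\,q_l=i}h_lc_l$. The first term of \eqref{M} contributes $\hat A$ to $PM\iota$, since $\phi_l\Pi_i=\phi_l$. By \eqref{P}, then, $PM\iota=Z$.

By \eqref{ker}, the functional $c-\psi M\iota$ vanishes on $\ker\hat C$. It therefore equals $\sum_i\rho_i\hat C_i$ for some rows $\rho_i$, which are continuous in $\theta$ if computed with the pseudoinverse of $\hat C$. Add $p_i\rho_i$ to $G_i$. In view of \eqref{pi}, both parts of \eqref{want1} now hold.

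The $H_i$ do not affect \eqref{want1}, because $\tilde L\iota=0$. Let $\mathcal I$ be the set of $i$ with $(\tilde Lv)_i\neq0$. Any $y\in\X$ whose blocks vanish outside $\mathcal I$ can be added to $Mv$ by taking
\[
H_i=y_i(\tilde Lv)_i'/\|(\tilde Lv)_i\|^2,\qquad i\in\mathcal I .
\]
By Lemma \ref{comp}, $\mathcal I$ is nonempty and contains every $q_l$. Fix $i\in\mathcal I$. By \eqref{P} and \eqref{pi}, the map $(\psi,P)$ takes $b_i\otimes p_i$ and the $b_{q_l}\otimes h_l$ to a basis of $\R\times\E$. A unique combination $y$ of these vectors therefore achieves \eqref{want2}, and it is continuous in $(\theta,\gamma)$.

Finally add $gU_iD_iV_i'$ to $H_i$, where $D_i$ is the $i$th block of $D$. The gains remain admissible, and $M$ becomes $M+gUDV'\tilde L$. In the coordinates $(u,x)$ defined by $e=Uu+\iota x$, this map is represented by
\[
\matt{gDS+M_{11}&M_{12}\\M_{21}&Z}.
\]
The $M_{ij}$ do not depend on $g$, and by \eqref{want1} and \eqref{want2},
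\[
\omega M_{12}=c,\quad\omega M_{11}\zeta=\gamma_0,\quad M_{21}\zeta=\sum_{l=1}^r\gamma_lh_l .
\]
The characteristic polynomial $\chi_g$ has degree $k+r=\sum_id_i$ in $s$. It is a polynomial in $(s,g)$ whose coefficients are continuous in $(\theta,\gamma)$, so the limits below are uniform for $\theta\in\bar\Omega$ and $\|\gamma\|\leq1$. First,
\[
g^{-k-r}\chi_g(gs)\to s^r\det(sI-DS)=s^{r+1}\nu_\theta(s).
\]
Next let $\beta=\det(sI-Z)$. A Schur complement gives $\chi_g=\beta\det(\Phi-gDS)$, where
\[
\Phi=sI-M_{11}-M_{12}(sI-Z)^{-1}M_{21}.
\]
Since $\det DS=0$, the degree of $\chi_g$ in $g$ is at most $k-1$. The coefficient of $g^{k-1}$ is
\[
\beta\operatorname{trace}(\adj(-DS)\Phi)=\beta\,\omega\Phi\zeta=(\omega\zeta)s\beta+\Gamma\gamma
\]
where
\[
\Gamma\gamma=-\gamma_0\beta-c\adj(sI-Z)\sum_{l=1}^r\gamma_lh_l .
\]
Consequently $g^{1-k}(\chi_g\bmod s\beta)\to\Gamma\gamma$.

If $\Gamma\gamma=0$, the coefficient of $s^r$ shows that $\gamma_0=0$, and observability of $(c,Z)$ then gives $\gamma=0$. So $\Gamma$ is an isomorphism onto the polynomials of degree at most $r$. Lemma \ref{scales} now applies with $\alpha=s\beta$, $p=r+1$ and $d=\kappa=k-1\geq1$. Thus $\chi_g$ covers $\tau$ for large $g$.\done

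\section{Scalar Processes}

When $n=1$ the channel controller cannot in general be removed, although $m-1$ is never its least dimension.

\begin{theorem}\label{scalar}
Let $n=1$ and suppose, as in \cite{source}, that all $C_i\neq0$. Put $\ell^*=m-3$ if $m\geq4$ is even, and $\ell^*=m-2$ otherwise.
\begin{enumerate}
\item For every strongly connected $\mathbb N$, all $F_i$ and every $q$, the error spectrum of \eqref{old1}, \eqref{old2} is freely assignable with $\ell=\ell^*$.
\item If $\mathbb N$ is a directed cycle and all $F_i=0$, it is not freely assignable with any $\ell<\ell^*$.
\end{enumerate}
\end{theorem}

In this section $r=m-1$, and a prime on a polynomial denotes its derivative. The error system has the matrix $\diag\{\tilde A,0\}+M$. Because the $C_i$ are nonzero, $M$ ranges over a linear space in which $\dot e_i$ may contain any combination of the $e_j$, $j\in\Nb_i$, while $\dot e_q$ and $\dot z$ may contain any combination of $z$ and the $e_j$, $j\in\Nb_q$.

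For free assignability it is enough to find a family $M(\theta)$ whose characteristic polynomials cover $s^{m+\ell}$. Indeed, given $\tau$ and large $g$, stability of the degree yields a $\theta$ for which $g^{-1}\diag\{\tilde A,0\}+M(\theta)$ has characteristic polynomial $g^{-m-\ell}\tau(gs)$. Then $gM(\theta)$ assigns $\tau$. Accordingly, take $\tilde A=0$.

The agents other than $q$ form an $r$-dimensional system with input $e_q$. Give it an output $y$ which is a combination of the $e_j$, $j\in\Nb_q\setminus\{q\}$. Let $\mu$ be its characteristic polynomial and $\eta/\mu$ its transfer function. Using the observer canonical form, agent $q$ can realize any transfer function $-b/a$ from $y$ to $e_q$, with $a$ monic of degree $\ell+1$ and $\deg b\leq\ell$. The characteristic polynomial of $M$ is then $\mu a+\eta b$.

By Lin's theorem \cite{lin}, a structured pair with free diagonal entries, in which each state is reached from the input by a path, is controllable for almost all values of its free entries. By this theorem and its dual, almost all gains make the $r$-dimensional system controllable and observable, so that $\mu$ and $\eta$ are coprime. Almost all gains also give $\mu$ simple roots. Call gains with these properties {\em regular}, and for such gains define
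\[
J=\sum_{\mu(\lambda)=0}\frac{\lambda^{2r-1}}{\mu'(\lambda)\eta(\lambda)} .
\]

\begin{lemma}\label{sign}
If $m$ is even, there is a continuous path of regular gains at whose ends $J$ has opposite signs.
\end{lemma}

\pf{Lemma \ref{sign}} Let $\sigma_N$ be the sum of all monomials of degree $N$. Recall that for distinct $\lambda_j$ and $N\geq l-1$,
\begin{equation}\label{dd}
\sum_{j=1}^l\frac{\lambda_j^N}{\prod_{i\neq j}(\lambda_j-\lambda_i)}=\sigma_{N-l+1}(\lambda_1,\ldots,\lambda_l).
\end{equation}
Let $\mathcal V$ be maximal among the proper subsets of $\mathbf m$ which contain $q$ and induce a strongly connected subgraph. Some path leaves $\mathcal V$, passes through $l\geq1$ distinct outside vertices, and returns to $\mathcal V$. By maximality it passes through all of them. The outside vertices will be connected only along this path.

If $\mathcal V=\{q\}$, use unit gains along the path and diagonal entries $t+1,\ldots,t+r$. Then $\eta=1$ and $J=\sigma_r(t+1,\ldots,t+r)$. This is a polynomial in $t$ of odd degree $r$, so it changes sign.

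Otherwise choose regular gains for the subgraph on $\mathcal V$, with associated quantities $r_0=r-l$, $\mu_0$, $\eta_0$ and $J_0$. In this subsystem, let $X$ be the transfer function from $e_q$ to the state at which the path starts. Introduce an additive input where the path ends, and let $Y$ and $W$ be the transfer functions from that input to $y$ and to the starting state respectively. If the path starts at $q$, then $X=1$ and $W=0$. If it ends at $q$, the input is added to $y$, so $Y=1$ and $W=0$.

Neither $X$ nor $Y$ is identically zero, by controllability and observability. Adding $\delta$ to all diagonal entries replaces $s$ by $s-\delta$. It turns $J_0$ into a combination, with nonzero coefficients, of $r_0$ distinct powers $(\lambda+\delta)^{2r_0-1}$. This is a nonzero polynomial in $\delta$ by Vandermonde's determinant. So it may be assumed that $\mu_0(0)$, $X(0)$, $Y(0)$ and $J_0$ are all nonzero.

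Give the outside vertices the diagonal entries $\epsilon,2\epsilon,\ldots,l\epsilon$. Give one arc of the path the gain $c=\epsilon^{2r-l}/t$ and the others gain $1$. With $\pi=\prod_{j=1}^l(s-j\epsilon)$,
\[
\mu=\mu_0(\pi-cW),\qquad\eta=\eta_0(\pi-cW)+c\mu_0XY .
\]
Let $\epsilon\to0$, with $t$ in a compact interval not containing $0$. Then $\mu\to s^l\mu_0$ and $\eta\to s^l\eta_0$. Hence $r_0$ simple roots of $\mu$ tend to those of $\mu_0$, they are not roots of $\eta$, and their contribution to $J$ tends to $J_0$. Since $c/\epsilon^l\to0$, the other roots are $\lambda_j=\epsilon(j+o(1))$, $1\leq j\leq l$. At these roots
\begin{align*}
\mu'(\lambda_j)&=\epsilon^{l-1}\mu_0(0)(1+o(1))\prod_{i\neq j}(j-i)\\
\eta(\lambda_j)&=c\,\mu_0(0)X(0)Y(0)(1+o(1)).
\end{align*}
So the gains are regular for small $\epsilon$, and by \eqref{dd},
\[
J\to J_0+t\,\frac{\sigma_{2r-l}(1,\ldots,l)}{\mu_0(0)^2X(0)Y(0)}
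\]
uniformly in $t$. The limit changes sign at a nonzero value of $t$. Take a small interval about that value, and then fix $\epsilon$ small.\done

\pf{Theorem \ref{scalar}} First let $\ell=m-2=r-1$, and fix regular gains. By coprimeness, $(a,b)\mapsto\mu a+\eta b$ is an affine bijection onto the monic polynomials of degree $2r$. It therefore covers $s^{2r}$.

Next let $m\geq4$ be even and $\ell=r-2$. Use the path of Lemma \ref{sign}, with parameter $t$. The map $\Sigma_t(a,b)=\mu a+\eta b$ is an isomorphism from the pairs with $\deg a\leq r-2$ and $\deg b\leq r-1$ onto the polynomials of degree at most $2r-2$. Hence $s^{2r-1}=\mu a_t+\eta b_t$ for a unique monic $a_t$ of degree $r-1$ and a unique $b_t$ of degree at most $r-1$, both continuous in $t$. Interpolation at the roots of $\mu$ shows that the coefficient of $s^{r-1}$ in $b_t$ is $J$. Agent $q$ can thus realize
\[
a=a_t+\hat a,\qquad b=b_t-Js^{r-1}+\hat b
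\]
where $\hat a$ and $\hat b$ range over the unit ball of polynomials of degree at most $r-2$. Then
\[
\mu a+\eta b-s^{2r-1}=\Sigma_t(\hat a,\hat b-Js^{r-1}).
\]
The path $\Sigma_t$ can be contracted to a constant through isomorphisms, and $J$ has opposite signs at its ends. So this function of $(t,\hat a,\hat b)$ has degree $\pm1$, which completes the proof of part 1.

For part 2, $\tilde A=AI$ can be absorbed in $M$. On a directed cycle, every choice of gains gives a characteristic polynomial $\chi=\mu a+b$ in which $\mu$ has $r$ real roots and $\deg b\leq\ell$. By Rolle's theorem, $\chi^{(\ell+1)}=(\mu a)^{(\ell+1)}$ has at least $r-\ell-1$ real roots, counted with multiplicity. This derivative has degree $r$. Under free assignability it could be given no real root when $r$ is even, and just one when $r$ is odd. Thus $\ell\geq m-2$ for odd $m$, and $\ell\geq m-3$ for even $m$.\done

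\section{Set-Point and Deadbeat Control}

Suppose now that \eqref{plant} is also jointly controllable. In the set-point problem of \cite{source}, each $y_i$ is a scalar which is to approach a constant $r_i$, and agent $i$ runs the integrator $\dot w_i=y_i-r_i$. It is shown there that the resulting $(n+m)$-dimensional system is jointly observable through the $w_i$, and is jointly controllable if
\[
\rank\matt{A&B\\C&0}=n+m
\]
where $B=\matt{B_1&\cdots&B_m}$ and $C=\col\{C_1,\ldots,C_m\}$. Under this condition, Theorem \ref{main} provides a stabilizing controller whose estimators have dimension $n+m-1\geq2$. For constant $r_i$ the closed-loop state tends to an equilibrium, so $y_i\to r_i$. The design has $2m-1$ fewer states than that of \cite{source}.

The theorems above concern characteristic polynomials, so they also hold in discrete time. For $n\geq2$, choose the $F_i$ to make $A_F$ nilpotent, and let $\Lambda$ consist of zeros. The closed-loop state then reaches zero in at most
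\[
n+\sum_{i=1}^m\max\{2,n-\rank C_i\}
\]
steps, with one exchange of estimates per step.

\section{Concluding Remarks}

Theorems \ref{main} and \ref{scalar} determine, for every $m\geq2$ and $n\geq1$, the least channel controller dimension for which the spectrum assignment theorem of \cite{source} holds. The local dimension $n-\rank C_i$, which is attained whenever it is at least two, cannot be lowered if $x_i$ is to be a linear function of $y_i$ and the local state which can take every value in $\R^n$.

These are existence results. The design is centralized, it requires the solution of nonlinear equations, and no bound on the gains has been given. Transmission delays have not been treated. It would be useful to know how much gain, and how much sensitivity to noise, must be accepted in exchange for the lower dimension.

\end{document}
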